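# ASYMPTOTIC EQUIVALENCE OF ALTERNATING PROXIMAL ALGORITHMS AND MONOTONE FLOWS UNDER A QUALIFICATION CONDITION. PASSTY'S THEOREM WITHOUT AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_1,\dots,M_m$ be maximal monotone operators on a real Hilbert space, whose sum $T$ has a zero. Given a positive sequence $(\gamma_n)\in l^2\setminus l^1$, consider the iteration
$$z_n=(I+\gamma_nM_m)^{-1}\cdots(I+\gamma_nM_1)^{-1}z_{n-1}.$$
When $T$ is maximal, Passty's theorem gives the weak convergence of the weighted averages. We describe the iterates themselves under a bounded decomposition condition. This condition follows from the Attouch–Brézis qualification condition, from the acute angle condition, and, for linear operators, from the maximality of $T$. We prove that the iterates asymptotically follow trajectories of $\dot u+Tu\ni0$, in norm and uniformly on half-lines. Hence they converge weakly (resp. strongly) for all starting points and starting indices if and only if all trajectories do. For subdifferentials they converge weakly. The same holds for the weakly coupled algorithm of Attouch, Cabot, Frankel and Peypouquet when the coupling has closed range. For convex functions and arbitrary range, we show that the growth restriction on $1/\gamma_n$ in their theorem on weak convergence of the iterates can be replaced by $(\gamma_n)\notin l^1$. Maximality alone does not suffice: for every nonincreasing sequence with $\inf n\gamma_n=0$, we construct two subdifferentials with maximal and strongly monotone sum for which the iterates do not converge weakly.

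*Mathematics Subject Classification.* 47H05, 47H20, 65K15, 90C25.

*Key words and phrases.* Alternating proximal algorithm, double backward splitting, contraction semigroup, almost-orbit, product formula, domain decomposition.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $M_1,\dots,M_m$ be maximal monotone operators on $\mathcal H$. To find a zero of $T=M_1+\dots+M_m$ while handling one operator at a time, one may use the scheme

$$(\mathcal A_0)\qquad z_n=(I+\gamma_nM_m)^{-1}\cdots(I+\gamma_nM_1)^{-1}z_{n-1}.$$

By a theorem of Passty [23] (see also Lions [20]), if $T$ is maximal and has a zero, and if $(\gamma_n)\in l^2\setminus l^1$, then the weighted averages of $(z_n)$ converge weakly to a zero. Attouch, Cabot, Frankel and Peypouquet [4] extended the scheme to two variables linked by a constraint $Ax=By$:

$$(\mathcal A)\qquad\begin{cases}0\in\gamma_nMx_n+A^*(Ax_n-By_{n-1})+\alpha(x_n-x_{n-1}),\\ 0\in\gamma_nNy_n-B^*(Ax_n-By_n)+\nu(y_n-y_{n-1}).\end{cases}$$

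Here $M,N$ are maximal monotone on Hilbert spaces $\mathcal X,\mathcal Y$, the operators $A,B$ are bounded and linear with values in a Hilbert space $\mathcal Z$, and $\alpha,\nu>0$. They proved the corresponding ergodic theorem when $R(A)+R(B)$ is closed.

We ask when the averaging can be dropped. Two lines of earlier work bear on this question.

a) *Convergence of the iterates.* For two convex functions, [4] obtains weak convergence under a qualification condition and one of two further hypotheses. Either $1/\gamma_{n+1}-1/\gamma_n$ is bounded above [4, Theorem 4.4], or, for $(\mathcal A_0)$ with nonincreasing steps, one function is inf-compact [4, Theorem 5.4]. A similar alternative occurs for continuous penalization dynamics [5]. For $m$ functions, convergence is known under Lipschitz-type assumptions, in locally compact spaces [7, 10] and more recently without local compactness [26].

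b) *Discrete schemes and flows.* Let $S(t)$ be the semigroup of $\dot u+Tu\ni0$. For $m=1$ and $(\gamma_n)\in l^2\setminus l^1$, proximal sequences and trajectories have the same asymptotic behavior [24, 21, 16, 2]; see the survey [25]. This extends to forward–backward iterations with a cocoercive operator [15]. With several multivalued operators, product formulas [12, Chap. IV], [18] compare the scheme with the flow on bounded time intervals. So do the pseudotrajectory results of [11], in finite dimension. Comparisons on bounded intervals do not by themselves transfer convergence.

Our main result is a comparison on unbounded intervals. It requires a condition $(BD)$: the sum $T$ is maximal and, on bounded sets, each $\zeta\in Tu$ splits into elements of the sets $M_iu$ of norm $O(1+\|\zeta\|)$. Several classical criteria for the maximality of a sum imply $(BD)$, see Proposition 2.3. Put $\sigma_n=\gamma_1+\dots+\gamma_n$ and let $\hat z_n$ be the projection of $z_n$ onto $\overline{\operatorname{dom}T}$. If $(BD)$ holds, $T$ has a zero and $(\gamma_n)\in l^2$, we prove that

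$$\lim_{n\to\infty}\ \sup_{k\ge n}\ \|z_k-S(\sigma_k-\sigma_n)\hat z_n\|=0 .$$

All the operators may be multivalued. We assume no compactness, and no monotonicity or regularity of the steps.

When moreover $(\gamma_n)\notin l^1$, every weak or strong convergence theorem for the flow becomes a theorem for $(\mathcal A_0)$. For instance, the iterates converge weakly if $T$ is demipositive, and strongly if $T$ is the subdifferential of an even function. These hypotheses concern only the sum. The same results hold for $(\mathcal A)$ when $R(A)+R(B)$ is closed.

The obstacle to the argument used for $m=1$ is that the speed $\|z_n-z_{n-1}\|/\gamma_n$ is no longer monotone. We let the test point in the basic inequality of [23, 4] move along an unsplit proximal sequence. We then select, by the Abel–Dini theorem, indices at which this comparison can be started with a small error.

Two further results concern the limits of these hypotheses. First, for convex functions and non-closed range, we prove the weak convergence of the iterates in [4, Theorem 4.4] for vanishing nonsummable steps, without the growth restriction. Second, for $(\mathcal A_0)$ with subdifferentials whose sum has a zero, and nonincreasing steps in $l^2\setminus l^1$, we determine what remains without $(BD)$. Weak convergence is then guaranteed exactly when $\inf n\gamma_n>0$. Otherwise it can fail even though the sum is maximal and strongly monotone.

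Section 2 puts both algorithms in a common form and discusses $(BD)$. The equivalence with the flow is proved in Section 3. Section 4 treats non-closed ranges, and Section 5 treats $(\mathcal A_0)$ without $(BD)$. Section 6 gives applications to obstacle problems.

## 2. General setting and notations

### 2.1. A common form for the two algorithms

The steps $\gamma_n$ are always positive, and $\sigma_0=0$. To each algorithm we attach a Hilbert space $\mathbf X$, a maximal monotone operator $\mathbf M$ on $\mathbf X$, a closed subspace $\mathcal V$, and a continuous symmetric bilinear form $Q\ge0$. We write $|\mathbf x|=Q(\mathbf x,\mathbf x)^{1/2}$.

For $(\mathcal A_0)$, take $\mathbf X=\mathcal H^m$ and $\mathbf M=M_1\times\dots\times M_m$. Let $\mathcal V$ be the diagonal and let $|(x^1,\dots,x^m)|=\|x^m\|$. With $z_n^0=z_{n-1}$ and $z^i_n=(I+\gamma_nM_i)^{-1}z_n^{i-1}$, put $\mathbf x_0=(z_0,\dots,z_0)$ and
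$$\mathbf x_n=(z_n^1,\dots,z_n^m),\qquad d_n^2=\sum_{i=1}^m\|z^i_n-z_n^{i-1}\|^2 .$$

For $(\mathcal A)$, take $\mathbf X=\mathcal X\times\mathcal Y$, $\mathbf M=M\times N$ and $\mathcal V=\{Ax=By\}$. As in [4], let $|(x,y)|^2=\alpha\|x\|^2+\nu\|y\|^2+\|By\|^2$. Put $\mathbf x_n=(x_n,y_n)$ and
$$d_n^2=\alpha\|x_n-x_{n-1}\|^2+\nu\|y_n-y_{n-1}\|^2+\|Ax_n-By_{n-1}\|^2+\|Ax_n-By_n\|^2 .$$

The letter $c$ denotes constants depending only on $m$, or on $A,B,\alpha,\nu$. In both cases $|\cdot|$ is an equivalent Hilbert norm on $\mathcal V$. Projecting onto $\mathcal V$, we get
$$\|\mathbf x-\mathbf u\|\le c\big(|\mathbf x-\mathbf u|+\operatorname{dist}(\mathbf x,\mathcal V)\big)\qquad(\mathbf x\in\mathbf X,\ \mathbf u\in\mathcal V).\tag{1}$$

**Lemma 2.1.** *For each $n\ge1$ there is $\boldsymbol\xi_n\in\mathbf M\mathbf x_n$ such that*
$$2\gamma_n\langle\boldsymbol\xi_n,\mathbf x_n-\mathbf u\rangle=|\mathbf x_{n-1}-\mathbf u|^2-|\mathbf x_n-\mathbf u|^2-d_n^2\qquad\text{for all }\mathbf u\in\mathcal V.\tag{2}$$
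*For $(\mathcal A_0)$, and for $(\mathcal A)$ when $R(A)+R(B)$ is closed, we also have*
$$\gamma_n\|\boldsymbol\xi_n\|+|\mathbf x_n-\mathbf x_{n-1}|+\operatorname{dist}(\mathbf x_n,\mathcal V)\le c\,d_n.\tag{3}$$

*Proof.* For $(\mathcal A_0)$ take $\gamma_n\xi_n^i=z_n^{i-1}-z_n^i$. For $(\mathcal A)$ take
$$\gamma_n\boldsymbol\xi_n=\big(A^*(By_{n-1}-Ax_n)+\alpha(x_{n-1}-x_n),\ B^*(Ax_n-By_n)+\nu(y_{n-1}-y_n)\big).$$
Apply the identity $2\langle a-b,b-u\rangle=\|a-u\|^2-\|b-u\|^2-\|a-b\|^2$ to each term. For $(\mathcal A_0)$ the sum telescopes. For $(\mathcal A)$ and $\mathbf u=(x,y)$, the terms $\|Ax_n-Ax\|^2$ and $\|Ax_n-By\|^2$ cancel. This gives (2).

Estimate (3) follows from the definitions. For $(\mathcal A)$ one uses $\operatorname{dist}((x,y),\mathcal V)\le c\|Ax-By\|$, which holds by the open mapping theorem. □

### 2.2. The limit flow

Define the bounded surjection $\pi:\mathbf X\to\mathcal V$, with kernel $\mathcal V^\perp$, by
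$$Q(\pi\boldsymbol\eta,\mathbf v)=\langle\boldsymbol\eta,\mathbf v\rangle\qquad\text{for all }\mathbf v\in\mathcal V.$$
Set $T\mathbf u=\pi(\mathbf M\mathbf u)$ for $\mathbf u\in\mathcal V$, and $\mathcal S=T^{-1}0$. The operator $T$ is monotone on the Hilbert space $(\mathcal V,Q)$.

For $(\mathcal A_0)$, this space is $\mathcal H$ and $T=\sum M_i$. For $(\mathcal A)$, the set $\mathcal S$ consists of the zeros of $\mathbf M+N_{\mathcal V}$, where $N_{\mathcal V}$ is the normal cone operator. If $\mathbf M=\partial\Phi$ and $T$ is maximal, then $T$ is the subdifferential of $\Phi|_{\mathcal V}$ in $(\mathcal V,Q)$, since it is contained in it.

When $T$ is maximal, $S(t)$ denotes the contraction semigroup of $\dot{\mathbf u}+T\mathbf u\ni0$ on $\overline{\operatorname{dom}T}$, and $|T\mathbf w|=\min\{|\zeta|:\zeta\in T\mathbf w\}$. Let $\mathbf w\in\operatorname{dom}T$, $\mathbf u_n=\mathbf w$, and $\mathbf u_k=(I+\gamma_kT)^{-1}\mathbf u_{k-1}$ for $k>n$. We use the classical estimates
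$$|\mathbf u_k-\mathbf u_{k-1}|\le\gamma_k|T\mathbf w|,\qquad|S(t)\mathbf w-S(s)\mathbf w|\le|t-s|\,|T\mathbf w|,\tag{4}$$
$$|\mathbf u_k-S(\sigma_k-\sigma_n)\mathbf w|\le|T\mathbf w|\Big(\sum_{j=n+1}^k\gamma_j^2\Big)^{1/2}.\tag{5}$$
The last one is a form of Kobayashi's inequality [19]; see [25] for all three. We also use that the weak limit of a trajectory, if it exists, belongs to $\mathcal S$ [9].

### 2.3. Bounded decompositions

Our qualification condition is the following.

**$(BD)$** *The operator $T$ is maximal monotone. For each $R>0$ there is $b_R$ such that, whenever $\zeta\in T\mathbf u$ and $|\mathbf u|\le R$, some $\boldsymbol\eta\in\mathbf M\mathbf u$ satisfies $\pi\boldsymbol\eta=\zeta$ and $\|\boldsymbol\eta\|\le b_R(1+|\zeta|)$.*

The Attouch–Brézis condition for a set $D\subset\mathbf X$ reads
$$(QC)\qquad L=\bigcup_{\lambda>0}\lambda(D-\mathcal V)\ \text{ is a closed subspace of }\mathbf X .$$
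For $(\mathcal A_0)$ and $D=\operatorname{dom}\mathbf M$, it holds in particular when $\operatorname{dom}M_1$ meets $\bigcap_{i\ge2}\operatorname{int}\operatorname{dom}M_i$. The next two statements record the estimates that underlie the usual sum theorems [3, 6, 13, 28].

**Lemma 2.2.** *Let $\chi$ be closed, convex and proper on $\mathbf X$, and let $D\subset\operatorname{dom}\chi$ satisfy $(QC)$. Then $D\cup\mathcal V\subset L$. There are $\rho,j>0$ such that every $\mathbf h\in L_0:=L\cap\mathcal V^\perp$ with $\|\mathbf h\|\le\rho$ is congruent modulo $\mathcal V$ to a point $\mathbf a$ with $\|\mathbf a\|\le j$ and $\chi(\mathbf a)\le j$.*

*Proof.* Since $0\in L$, the set $D$ meets $\mathcal V$, and the inclusion follows. Let $G_j$ be the orthogonal projection onto $L_0$ of $\{\mathbf a\in L:\|\mathbf a\|\le j,\ \chi(\mathbf a)\le j\}$. These sets are convex, weakly compact and increasing, and they contain $0$ for large $j$. By $(QC)$, $L_0=\bigcup_{j\in\mathbb N}j\,(G_j\cap-G_j)$. By Baire's theorem, one of the symmetric convex sets $G_j\cap-G_j$ has nonempty interior in $L_0$. It therefore contains a ball centered at $0$. □

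**Proposition 2.3.** *Condition $(BD)$ holds in each of the following cases.*

(i) *$(QC)$ holds for $D=\operatorname{dom}\mathbf M$; or $\mathbf M=\partial\Phi$ and $(QC)$ holds for $D=\operatorname{dom}\Phi$.*

(ii) *The graph of $\mathbf M$ is a linear subspace and $T$ is maximal.*

(iii) *For $(\mathcal A_0)$ with $m=2$: the two domains meet, and $\langle\xi,(M_2)_\lambda x\rangle\ge0$ whenever $\xi\in M_1x$ and $\lambda>0$, where $(M_2)_\lambda$ is the Yosida approximation.*

*Moreover, $(BD)$ is preserved when a Lipschitz monotone map $\mathbf C:\mathbf X\to\mathbf X$ is added to $\mathbf M$.*

*Proof.* (i) Under these conditions $\mathbf M+N_{\mathcal V}$ is maximal monotone, by [6] for operators and [3] for functions. Since $\pi$ is onto with kernel $\mathcal V^\perp$, the operator $T$ is maximal too. Following [28], consider the closed convex function
$$\chi(\mathbf a)=\sup\Big\{\frac{\langle\boldsymbol\xi,\mathbf a-\mathbf x\rangle}{1+\|\mathbf x\|}:\ \mathbf x\in\operatorname{dom}\mathbf M,\ \boldsymbol\xi\in\mathbf M\mathbf x\Big\}.$$
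It is finite on $\operatorname{dom}\mathbf M$ by monotonicity. If $\mathbf M=\partial\Phi$, it is finite on $\operatorname{dom}\Phi$, because $\Phi$ has an affine minorant. Take $\rho,j$ from Lemma 2.2.

Let $\mathbf u\in\mathcal V$, $\boldsymbol\eta\in\mathbf M\mathbf u$ and $\zeta=\pi\boldsymbol\eta$. As $\operatorname{dom}\mathbf M\subset L$ and $\mathbf M$ is maximal, we may replace $\boldsymbol\eta$ by its projection onto $L$. Write $\boldsymbol\eta=\boldsymbol\eta'+\boldsymbol\eta''\in\mathcal V\oplus L_0$. From $\|\boldsymbol\eta'\|^2=Q(\zeta,\boldsymbol\eta')$ we get $\|\boldsymbol\eta'\|\le c|\zeta|$. If $\boldsymbol\eta''\neq0$, let $\mathbf a$ correspond to $\mathbf h=\rho\boldsymbol\eta''/\|\boldsymbol\eta''\|$ in Lemma 2.2. Then
$$\rho\|\boldsymbol\eta''\|=\langle\boldsymbol\eta-\boldsymbol\eta',\mathbf a-\mathbf u\rangle\le j(1+\|\mathbf u\|)+c|\zeta|(j+\|\mathbf u\|).$$

(ii) The map $(\mathbf u,\boldsymbol\eta)\mapsto(\mathbf u,\pi\boldsymbol\eta)$ sends the closed subspace $\operatorname{gph}\mathbf M\cap(\mathcal V\times\mathbf X)$ onto the closed subspace $\operatorname{gph}T$. Apply the open mapping theorem.

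(iii) Given $h\in\mathcal H$, solve $x_\lambda+\xi_\lambda+(M_2)_\lambda x_\lambda=h$ with $\xi_\lambda\in M_1x_\lambda$. By the Brézis–Crandall–Pazy theorem [13], [12, Chap. II], the family $(x_\lambda)$ is bounded. If $(M_2)_\lambda x_\lambda$ is also bounded as $\lambda\to0$, then $x_\lambda$ converges strongly to a solution of $h\in x+Tx$. Here
$$\|\xi_\lambda\|^2+\|(M_2)_\lambda x_\lambda\|^2\le\|h-x_\lambda\|^2 ,$$
so $T$ is maximal. A weak cluster point of $(\xi_\lambda,(M_2)_\lambda x_\lambda)$ lies in $M_1x\times M_2x$, has sum $h-x$, and has norm at most $\|h-x\|$. Take $h=u+\zeta$.

For the last assertion, $T+\pi\mathbf C$ is maximal and $\mathbf C$ is bounded on bounded sets. □

## 3. Maximal monotone framework: equivalence with the flow

Throughout this section $(\mathbf x_n)$ is generated by $(\mathcal A_0)$ or $(\mathcal A)$, and we assume:

**$(H)$** *Condition $(BD)$ holds and $\mathcal S\ne\emptyset$. In the case of $(\mathcal A)$, the space $R(A)+R(B)$ is closed.*

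We fix $\bar{\mathbf u}\in\mathcal S$.

### 3.1. Preliminary results

The first lemma compares one sweep of the algorithm with one proximal step for $T$.

**Lemma 3.1.** *Let $\mathbf u\in\mathcal V$, $\boldsymbol\eta\in\mathbf M\mathbf u$ and $\mathbf u'=\mathbf u+\gamma_n\pi\boldsymbol\eta$. Then*
$$|\mathbf x_n-\mathbf u|^2+\tfrac12d_n^2\le|\mathbf x_{n-1}-\mathbf u'|^2+c\,\gamma_n^2\|\boldsymbol\eta\|^2.\tag{6}$$

*Proof.* Put $\zeta=\pi\boldsymbol\eta$. The linear form $\ell=\langle\boldsymbol\eta,\cdot\rangle-Q(\zeta,\cdot)$ vanishes on $\mathcal V$ and has norm at most $c\|\boldsymbol\eta\|$. By monotonicity and (3),
$$\begin{aligned}\langle\boldsymbol\xi_n,\mathbf x_n-\mathbf u\rangle&\ge\langle\boldsymbol\eta,\mathbf x_n-\mathbf u\rangle\\&=Q(\zeta,\mathbf x_{n-1}-\mathbf u)+Q(\zeta,\mathbf x_n-\mathbf x_{n-1})+\ell(\mathbf x_n)\\&\ge Q(\zeta,\mathbf x_{n-1}-\mathbf u)-c\|\boldsymbol\eta\|d_n.\end{aligned}$$
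Inserting this in (2) gives
$$|\mathbf x_n-\mathbf u|^2+d_n^2\le|\mathbf x_{n-1}-\mathbf u|^2-2\gamma_nQ(\zeta,\mathbf x_{n-1}-\mathbf u)+c\gamma_n\|\boldsymbol\eta\|d_n .$$
The first two terms on the right add up to $|\mathbf x_{n-1}-\mathbf u'|^2-\gamma_n^2|\zeta|^2$. Young's inequality gives (6). □

Next we find points of $\operatorname{dom}T$ near the iterates, with some control of $T$ at these points.

**Proposition 3.2.** *Assume $(H)$ and $(\gamma_n)\in l^2$. Then $(\mathbf x_n)$ is bounded and $(d_n)\in l^2$. Moreover, there is a bounded sequence $(\mathbf w_n)$ in $\operatorname{dom}T$ such that*
$$\sum_n\big(\|\mathbf x_n-\mathbf w_n\|^2+\gamma_n^2|T\mathbf w_n|^2\big)<+\infty.\tag{7}$$

*Proof.* Apply (6) with $\mathbf u=\mathbf u'=\bar{\mathbf u}$ and a fixed $\boldsymbol\eta\in\mathbf M\bar{\mathbf u}\cap\mathcal V^\perp$. Summation shows that $|\mathbf x_n-\bar{\mathbf u}|$ is bounded and that $(d_n)\in l^2$. By (1) and (3), $(\mathbf x_n)$ is bounded.

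Let $\mathbf v_n$ be the orthogonal projection of $\mathbf x_n$ onto $\mathcal V$. Set
$$\mathbf w_n=(I+\gamma_nT)^{-1}\mathbf v_n,\qquad r_n=|\mathbf v_n-\mathbf w_n| .$$
Then $\gamma_n|T\mathbf w_n|\le r_n$. The sequence $(\mathbf w_n)$ is bounded, since the resolvents are nonexpansive and fix $\bar{\mathbf u}$. By $(BD)$ there are a constant $b$ and vectors $\boldsymbol\eta_n\in\mathbf M\mathbf w_n$ with
$$\gamma_n\pi\boldsymbol\eta_n=\mathbf v_n-\mathbf w_n,\qquad\gamma_n\|\boldsymbol\eta_n\|\le b(\gamma_n+r_n).$$
By monotonicity and (3),
$$\begin{aligned}r_n^2=\gamma_n\langle\boldsymbol\eta_n,\mathbf v_n-\mathbf w_n\rangle&\le\gamma_n\langle\boldsymbol\xi_n,\mathbf x_n-\mathbf w_n\rangle+\gamma_n\|\boldsymbol\eta_n\|\,\|\mathbf x_n-\mathbf v_n\|\\&\le c\,d_n(d_n+r_n)+cb\,d_n(\gamma_n+r_n).\end{aligned}$$
Hence $r_n=O(d_n+\gamma_n)$. Since $\|\mathbf x_n-\mathbf w_n\|\le c(d_n+r_n)$, we obtain (7). □

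### 3.2. A product formula with an error bound uniform in time

**Theorem 3.3.** *Assume $(H)$. For each $R>0$ there is $C_R$, independent of the steps and of the initial point, with the following property. For all $\mathbf w\in\operatorname{dom}T$ with $|\mathbf w|\le R$, and all $k\ge n\ge0$,*
$$|\mathbf x_k-S(\sigma_k-\sigma_n)\mathbf w|\le|\mathbf x_n-\mathbf w|+C_R\,(1+|T\mathbf w|)\Big(\sum_{j=n+1}^k\gamma_j^2\Big)^{1/2}.\tag{8}$$

*Proof.* Let $\mathbf u_n=\mathbf w$ and $\mathbf u_j=(I+\gamma_jT)^{-1}\mathbf u_{j-1}$ for $j>n$. Then $|\mathbf u_j|\le R':=R+2|\bar{\mathbf u}|$. By (4) and $(BD)$ there are $\boldsymbol\eta_j\in\mathbf M\mathbf u_j$ such that
$$\mathbf u_{j-1}=\mathbf u_j+\gamma_j\pi\boldsymbol\eta_j,\qquad\|\boldsymbol\eta_j\|\le b_{R'}(1+|T\mathbf w|).$$
Summing (6) gives
$$|\mathbf x_k-\mathbf u_k|^2\le|\mathbf x_n-\mathbf w|^2+c\,b_{R'}^2(1+|T\mathbf w|)^2\sum_{j=n+1}^k\gamma_j^2 .$$
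Take square roots and use (5). □

For $(\mathcal A_0)$ with constant steps, (8) becomes
$$\Big\|\big[(I+\tfrac tnM_m)^{-1}\cdots(I+\tfrac tnM_1)^{-1}\big]^nw-S(t)w\Big\|\le C_R(1+|Tw|)\,\frac t{\sqrt n}.$$

### 3.3. Asymptotic equivalence

We can now prove the main result. In the terminology of [21], it says that the iterates form an almost-orbit of the semigroup.

**Theorem 3.4.** *Assume $(H)$ and $(\gamma_n)\in l^2$. Then $\operatorname{dist}(\mathbf x_n,\operatorname{dom}T)\to0$. For any points $\hat{\mathbf x}_n\in\overline{\operatorname{dom}T}$ with $\|\mathbf x_n-\hat{\mathbf x}_n\|\to0$,*
$$\lim_{n\to\infty}\ \sup_{k\ge n}\ \|\mathbf x_k-S(\sigma_k-\sigma_n)\hat{\mathbf x}_n\|=0.\tag{9}$$

*Proof.* The first assertion follows from (7). Put $\tau_n=\sum_{j\ge n}\gamma_j^2$. Every tail of the series $\sum\gamma_j^2/\tau_j$ is at least $1$, because $\tau_j\le\tau_n$ for $j\ge n$. This series therefore diverges (Abel–Dini). On the other hand, (7) gives
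$$\sum_j\frac{\gamma_j^2}{\tau_j}\cdot\tau_j|T\mathbf w_j|^2<+\infty .$$
It follows that
$$\liminf_{n\to\infty}\sqrt{\tau_n}\,|T\mathbf w_n|=0 .$$

Let $R$ bound the numbers $|\mathbf w_n|$ and let $\varepsilon>0$. We can choose an index $p$ such that
$$|\mathbf x_p-\mathbf w_p|+C_R(1+|T\mathbf w_p|)\sqrt{\tau_p}\le\varepsilon .$$
Set $U(t)=S(t-\sigma_p)\mathbf w_p$. By (8), $|\mathbf x_k-U(\sigma_k)|\le\varepsilon$ for every $k\ge p$. For $k\ge n\ge p$, the contraction property yields
$$|\mathbf x_k-S(\sigma_k-\sigma_n)\hat{\mathbf x}_n|\le\varepsilon+|U(\sigma_n)-\hat{\mathbf x}_n|\le2\varepsilon+|\mathbf x_n-\hat{\mathbf x}_n| .$$
Since $\operatorname{dist}(\mathbf x_k,\mathcal V)\to0$, estimate (1) gives (9). □

**Theorem 3.5.** *Assume $(H)$ and let $(\gamma_n)\in l^2\setminus l^1$. The following are equivalent.*

(a) *Every trajectory $S(t)\mathbf w$, with $\mathbf w\in\overline{\operatorname{dom}T}$, converges weakly (resp. strongly) as $t\to\infty$.*

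(b) *For every starting index and every starting point, the sequence generated by the algorithm converges weakly (resp. strongly).*

*When they hold, all the limits belong to $\mathcal S$.*

*Proof.* We use the following observation. Suppose that, for each $\varepsilon>0$, a sequence or curve is eventually within $\varepsilon$ in norm of another one that converges weakly (resp. strongly) to some $s_\varepsilon$. Then $\|s_\varepsilon-s_{\varepsilon'}\|\le\varepsilon+\varepsilon'$, and the given sequence or curve converges in the same sense to $\lim_{\varepsilon\to0}s_\varepsilon$.

Since $\sigma_k\to\infty$, the observation and (9) show that (a) implies (b). The limit lies in $\mathcal S$ because this set is closed.

Assume (b) and let $\mathbf w\in\operatorname{dom}T$. Start the algorithm at index $n$ from $\mathbf x_n=\mathbf w$. By (8) and (4),
$$|\mathbf x_k-S(t)\mathbf w|\le C\sqrt{\tau_n}\qquad\text{whenever }\sigma_k\le t+\sigma_n\le\sigma_{k+1},\ k\ge n,$$
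where $C$ does not depend on $n,k,t$. As $n$ is arbitrary, (1) and the observation show that $S(t)\mathbf w$ converges. The contraction property and the observation extend this to $\overline{\operatorname{dom}T}$. □

### 3.4. Convergence without averaging

Following Bruck [14], call $T$ *demipositive* if some $\bar{\mathbf u}\in\mathcal S$ has this property: whenever $\mathbf u_k\rightharpoonup\mathbf u$, the vectors $\zeta_k\in T\mathbf u_k$ are bounded, and $Q(\zeta_k,\mathbf u_k-\bar{\mathbf u})\to0$, we have $\mathbf u\in\mathcal S$. Bruck proved that the trajectories of a demipositive maximal monotone operator converge weakly. He also proved strong convergence for the subdifferential of an even closed convex function.

**Corollary 3.6.** *Assume $(H)$ and let $(\gamma_n)\in l^2\setminus l^1$.*

(i) *If $T$ is demipositive, then $(\mathbf x_n)$ converges weakly to a point of $\mathcal S$. This applies when $\mathbf M=\partial\Phi+\mathbf C$, with $\Phi$ closed, convex and proper and $\mathbf C:\mathbf X\to\mathbf X$ cocoercive (possibly zero).*

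(ii) *The convergence is strong if $T$ is strongly monotone, or if $\mathbf M=\partial\Phi$ and $\Phi|_{\mathcal V}$ is even or inf-compact.*

*Proof.* (i) By Theorem 3.5 only the second sentence needs a proof. Choose $\bar{\mathbf p}\in\partial\Phi(\bar{\mathbf u})$ with $\bar{\mathbf p}+\mathbf C\bar{\mathbf u}\in\mathcal V^\perp$. The function $\psi=\Phi-\langle\bar{\mathbf p},\cdot\rangle$ is minimal at $\bar{\mathbf u}$. If $\beta>0$ is a cocoercivity constant and $\zeta_k\in T\mathbf u_k$, then
$$Q(\zeta_k,\mathbf u_k-\bar{\mathbf u})\ge\psi(\mathbf u_k)-\psi(\bar{\mathbf u})+\beta\|\mathbf C\mathbf u_k-\mathbf C\bar{\mathbf u}\|^2 .$$
Suppose the left side tends to $0$ and $\mathbf u_k\rightharpoonup\mathbf u$. Then $\mathbf u$ minimizes $\psi$. Also $\mathbf C\mathbf u=\mathbf C\bar{\mathbf u}$, by the weak–strong closedness of maximal monotone graphs. Thus $\bar{\mathbf p}+\mathbf C\bar{\mathbf u}\in\mathbf M\mathbf u$, and $\mathbf u\in\mathcal S$.

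(ii) In each case the trajectories converge strongly. They do so exponentially in the first case and by [14] in the second. In the third, they converge weakly and eventually remain in a compact sublevel set. □

*Remark 3.7.* By Proposition 2.3(i), weak convergence in [4, Theorem 5.4(ii)] needs neither inf-compactness nor monotone steps. Strong convergence in [4, Theorem 5.4(iii)] needs no restriction on $1/\gamma_{n+1}-1/\gamma_n$. Both statements hold for any number of functions.

*Remark 3.8.* Strong convergence fails in general for subdifferentials, by Baillon's example [8] and Theorem 3.5. The equivalence in Theorem 3.5 fails for every $(\gamma_n)\notin l^2$. Indeed, if $M_1$ is the rotation of the plane by $\pi/2$ and $M_2=0$, then $\|z_n\|^2=\|z_0\|^2/\prod_{k\le n}(1+\gamma_k^2)\to0$, while the trajectories are circles.

## 4. The subdifferential case: couplings with non-closed range

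In this section we consider $(\mathcal A)$ with $M=\partial f$ and $N=\partial g$, where $f,g$ are closed, convex and proper. Put $\Phi(x,y)=f(x)+g(y)$. The space $R(A)+R(B)$ need not be closed, so (3) is not available.

Assume that $\mathcal S_\Phi=\operatorname{argmin}_{\mathcal V}\Phi$ is nonempty, with finite minimal value $\Phi_*$. As in [4], set
$$\omega(\gamma)=\inf_{x,y}\Big\{\tfrac12\|Ax-By\|^2+\gamma\big(\Phi(x,y)-\Phi_*\big)\Big\}\le0 .$$

**Theorem 4.1.** *Assume that $\operatorname{dom}\Phi$ satisfies $(QC)$ and that $\mathcal S_\Phi\neq\emptyset$. Let $\gamma_n\to0$, $(\gamma_n)\notin l^1$ and $(\omega(\gamma_n))\in l^1$. Then $(x_n,y_n)$ converges weakly to a point of $\mathcal S_\Phi$.*

The proof is Tauberian, in the spirit of [1]. The slowly varying quantities are distances to feasible points rather than function values.

*Proof.* Write $\omega_n=\omega(\gamma_n)$ and
$$a_n=d_n^2+2\gamma_n(\Phi(\mathbf x_n)-\Phi_*)+2|\omega_n| .$$
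The definition of $\omega$ gives $a_n\ge\nu\|y_n-y_{n-1}\|^2+\|Ax_n-By_{n-1}\|^2$. Hence $\|Ax_n-By_n\|^2\le c\,a_n$. By (2) and convexity, for every $\mathbf u\in\mathcal V\cap\operatorname{dom}\Phi$,
$$|\mathbf x_n-\mathbf u|^2-|\mathbf x_{n-1}-\mathbf u|^2+a_n\le2|\omega_n|+2\gamma_n(\Phi(\mathbf u)-\Phi_*).\tag{10}$$

For $\mathbf u\in\mathcal S_\Phi$, it follows that $|\mathbf x_n-\mathbf u|$ converges and that $(a_n)\in l^1$. Here $|\cdot|$ is an equivalent Hilbert norm on all of $\mathbf X$. Thus $(\mathbf x_n)$ is bounded, its weak cluster points lie in $\mathcal V\cap\overline{\operatorname{dom}\Phi}$, and
$$\sum_n\gamma_n(\Phi(\mathbf x_n)-\Phi_*)^+<+\infty.\tag{11}$$
By Opial's argument [22], at most one weak cluster point lies in $\mathcal S_\Phi$.

**Claim 4.2.** *There is $\bar{\mathbf u}\in\mathcal S_\Phi$ such that $Q(\mathbf x_n-\bar{\mathbf u},\mathbf u-\bar{\mathbf u})\to0$ for every $\mathbf u\in\mathcal V\cap\operatorname{dom}\Phi$.*

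*Proof of Claim 4.2.* Fix $\delta>0$ and consider the finite sets
$$\{k\le n:\sigma_n-\sigma_k\le\delta\},\qquad\{k>n:\sigma_k-\sigma_n\le\delta\}.$$
For large $n$, the sum of the $\gamma_k$ over each set is at least $\delta/2$. Their least elements tend to infinity. Let $n^-$ and $n^+$ minimize $\Phi(\mathbf x_k)$ over the first and the second set respectively.

By (11), $\limsup\Phi(\mathbf x_{n^\pm})\le\Phi_*$. All weak cluster points of $(\mathbf x_{n^\pm})$ therefore lie in $\mathcal S_\Phi$. So both sequences converge weakly to the unique weak cluster point $\bar{\mathbf u}$ of $(\mathbf x_n)$ in $\mathcal S_\Phi$, which does not depend on $\delta$.

Now write
$$h_n:=|\mathbf x_n-\mathbf u|^2=|\mathbf x_n-\bar{\mathbf u}|^2-2Q(\mathbf x_n-\bar{\mathbf u},\mathbf u-\bar{\mathbf u})+|\mathbf u-\bar{\mathbf u}|^2 .$$
Both $h_{n^-}$ and $h_{n^+}$ tend to $h_\infty=\lim|\mathbf x_n-\bar{\mathbf u}|^2+|\mathbf u-\bar{\mathbf u}|^2$. With $C=2(\Phi(\mathbf u)-\Phi_*)$, inequality (10) gives
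$$h_{n^+}-C\delta-o(1)\le h_n\le h_{n^-}+C\delta+o(1).$$
As $\delta$ is arbitrary, $h_n\to h_\infty$, which is the claim. □

**Claim 4.3.** $\mathcal V\cap\overline{\operatorname{dom}\Phi}=\overline{\mathcal V\cap\operatorname{dom}\Phi}$.

*Proof of Claim 4.3.* Use Lemma 2.2 with $\chi=\Phi$. Let $\mathbf b\in\operatorname{dom}\Phi\setminus\mathcal V$, let $\mathbf h\in L_0$ be its component orthogonal to $\mathcal V$, and put $t=\|\mathbf h\|$. Choose $\mathbf a\in\operatorname{dom}\Phi$ congruent to $-\rho\mathbf h/t$, with $\|\mathbf a\|\le j$. The point $(\rho\mathbf b+t\mathbf a)/(\rho+t)$ lies in $\mathcal V\cap\operatorname{dom}\Phi$, at distance at most $t(j+\|\mathbf b\|)/\rho$ from $\mathbf b$. This distance tends to $0$ when $\mathbf b$ tends to a point of $\mathcal V$. □

Let $\mathbf x_\infty$ be any weak cluster point of $(\mathbf x_n)$. By Claim 4.2, $Q(\mathbf x_\infty-\bar{\mathbf u},\mathbf u-\bar{\mathbf u})=0$ for all $\mathbf u\in\overline{\mathcal V\cap\operatorname{dom}\Phi}$. By Claim 4.3 we may take $\mathbf u=\mathbf x_\infty$. Hence $\mathbf x_\infty=\bar{\mathbf u}$. □

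We do not claim the convergence of the values, which [4] obtains under its growth restriction. That restriction forces $\inf n\gamma_n>0$. Without it, the steps can be adapted to any coercive problem.

**Corollary 4.4.** *If $\Phi$ has bounded sublevel sets and $\operatorname{dom}\Phi$ satisfies $(QC)$, then some nonincreasing sequence $(\gamma_n)$, depending on the problem, satisfies all the hypotheses of Theorem 4.1.*

*Proof.* The set $\mathcal S_\Phi$ is nonempty, and the infimum $\omega(\gamma)$ is attained at some $(x_\gamma,y_\gamma)$. These points satisfy $\Phi(x_\gamma,y_\gamma)\le\Phi_*$ and $\|Ax_\gamma-By_\gamma\|^2\le2\gamma(\Phi_*-\min\Phi)$. They are thus bounded, and their weak cluster points as $\gamma\to0$ lie in $\mathcal V$. Lower semicontinuity gives $\omega(\gamma)/\gamma\to0$.

Choose $g_k\le1$ decreasing to $0$ with $|\omega(g_k)|\le2^{-k}g_k$, and repeat each $g_k$ exactly $\lceil1/g_k\rceil$ times. □

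## 5. Further results for strongly coupled problems

We return to $(\mathcal A_0)$, with $M_i=\partial f_i$ for closed convex proper functions $f_i$, and we drop condition $(BD)$.

**Theorem 5.1.** *Let $(\gamma_n)\in l^2\setminus l^1$ be nonincreasing.*

(i) *Suppose that $\inf n\gamma_n>0$. If $\partial f_1+\dots+\partial f_m$ has a zero, then $(z_n)$ converges weakly to a minimizer of $f_1+\dots+f_m$.*

(ii) *Suppose that $\inf n\gamma_n=0$. There exist a separable Hilbert space, two closed convex proper functions $f_1,f_2$ and a point $z_0$ such that $\partial f_1+\partial f_2$ is maximal and strongly monotone, while $(z_n)$ does not converge weakly.*

Part (ii) applies to $\gamma_n=1/(n\log(n+1))$. All the hypotheses of Passty's theorem then hold, and the flow converges exponentially, yet averaging cannot be dropped.

### 5.1. Proof of part (i)

We compare each iterate with a well chosen earlier one, a device familiar from last-iterate estimates for subgradient methods [27]. In this proof $C$ denotes constants independent of the indices.

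Put $\Phi(\mathbf x)=\sum f_i(x^i)$. Choose $\bar{\mathbf u}\in\mathcal V$ and $\bar{\boldsymbol\eta}\in\partial\Phi(\bar{\mathbf u})\cap\mathcal V^\perp$. Then $\Phi_*:=\Phi(\bar{\mathbf u})=\min_{\mathcal V}\Phi$. By convexity and (3),
$$G_n:=\Phi(\mathbf x_n)-\Phi_*-\langle\bar{\boldsymbol\eta},\mathbf x_n\rangle\ge0,\qquad|\langle\bar{\boldsymbol\eta},\mathbf x_n\rangle|\le Cd_n .$$
For every minimizer $u$ of $\sum f_i$, identity (2) gives
$$\|z_n-u\|^2-\|z_{n-1}-u\|^2+\tfrac12d_n^2+2\gamma_nG_n\le C\gamma_n^2 .$$
So $\|z_n-u\|$ converges, and $\varepsilon_n:=d_n^2+\gamma_nG_n+\gamma_n^2$ is summable.

Let $j>k$ and use (2) at index $j$ with $\mathbf u=(z_k,\dots,z_k)$. Since $\|\mathbf u-\mathbf x_k\|\le md_k$ and $\gamma_j\|\boldsymbol\xi_j\|=d_j$, convexity gives
$$\begin{aligned}\|z_j-z_k\|^2-\|z_{j-1}-z_k\|^2&\le-d_j^2+2md_jd_k+2\gamma_j\big(\Phi(\mathbf x_k)-\Phi(\mathbf x_j)\big)\\&\le-d_j^2+2md_jd_k+2\gamma_k(G_k+Cd_k+Cd_j)\\&\le C\varepsilon_k .\end{aligned}$$
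Hence $\|z_n-z_k\|^2\le Cn\varepsilon_k$ for $n\ge k$.

Let $k(n)$ minimize $\varepsilon_k$ over $n/2\le k\le n$. Summability gives $n\varepsilon_{k(n)}\to0$. Therefore $\mathbf x_{k(n)}-(z_n,\dots,z_n)\to0$, and
$$G_{k(n)}\le\frac{n\,\varepsilon_{k(n)}}{\inf_kk\gamma_k}\to0 .$$
Thus $\Phi(\mathbf x_{k(n)})\to\Phi_*$, and every weak cluster point of $(z_n)$ minimizes $\sum f_i$. Opial's lemma concludes the proof. □

### 5.2. Proof of part (ii)

Let $X$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and write $x(k)=\langle x,e_k\rangle$. The iterates will follow the path $e_1,e_0,e_2,e_0,e_3,\dots$ by small rotations that lose little norm. Such rotations underlie the examples of Baillon [8] and Hundal [17]. Here the path returns to $e_0$ infinitely often, and two additional terms make the sum maximal.

**The data.** For $k\ge1$ put $q_k=10\cdot2^k$, $\vartheta_k=\pi/(2q_k)$ and $v_{k,0}=e_k$. For $1\le i\le q_k$ and $\phi=i\vartheta_k$, set
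$$\begin{aligned}v_{k,i}&=\cos\phi\;e_k+\sin\phi\;e_0,&a_{k,i}&=\sin\phi\;e_k-\cos\phi\;e_0,\\ v_{k,q_k+i}&=\cos\phi\;e_0+\sin\phi\;e_{k+1},&a_{k,q_k+i}&=\sin\phi\;e_0-\cos\phi\;e_{k+1}.\end{aligned}$$
For $1\le i\le2q_k$, the unit vectors $a_{k,i}$ and $v_{k,i}$ are orthogonal, and
$$v_{k,i-1}=\cos\vartheta_k\,v_{k,i}+\sin\vartheta_k\,a_{k,i},\tag{12}$$
$$\langle a_{k,i},v_{k,l}\rangle\le0\ \ (i\le l\le2q_k),\qquad\langle a_{k,i},e_l\rangle\le0\ \ (l>k).\tag{13}$$
We also have
$$\prod_k(\cos\vartheta_k)^{2q_k}\ge1-\sum_k\frac{\pi^2}{4q_k}\ge\frac34.\tag{14}$$

Let $\delta_k=2^{-k-4}$ and $\Lambda_k=10q_k/\delta_k$. Starting from $n_0'=0$, we choose integers $n_k>n'_{k-1}$ inductively and set
$$n_k'=n_k\Lambda_k^{4q_k},\qquad K_k=\max(1,1/\gamma_{n_k'}).$$
Since $\sigma_{n_k'}-\sigma_{n_k}\le\Lambda_k^{4q_k}n_k\gamma_{n_k}$ and $\liminf n\gamma_n=0$, we can choose $n_k$ so that
$$(\sigma_{n_k'}-\sigma_{n_k})\Big(k+\sum_{l<k}2q_lK_l\Big)\le\delta_k.\tag{15}$$

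We call the integer interval $(n_k,n_k']$ *stage $k$*. It is divided into the *windows* $I_{k,i}=(n_k\Lambda_k^{2i-2},n_k\Lambda_k^{2i}]$, for $1\le i\le2q_k$. Finally, put
$$\mu_{k,i}=\frac1{n_k\Lambda_k^{2i-1}},\qquad\lambda_k=\frac{\delta_k}{n_k},\qquad\beta_k=\min\Big(1,\frac{\delta_k}{3\sigma_{n'_k}}\Big).$$
The families $(\mu_{k,i})$ and $(\lambda_k)$ are summable.

Let $\|x\|_*=\sum_{k\ge1}|x(k)|$ and $P(x)=\sum_{k\ge1}\beta_kx(k)^2$. Define
$$\theta(x)=\frac{P(x)}{2-\|x\|_*}\quad\text{if }\|x\|_*<2,\qquad\theta(x)=+\infty\quad\text{otherwise}.$$
This function is convex, because $(x,b)\mapsto P(x)/b$ is convex and nonincreasing in $b>0$. It is closed, because $P$ is continuous, $\|\cdot\|_*$ is closed, and $P(x)>0$ whenever $\|x\|_*\ge2$.

Let $\mathcal H=X\times l^2\times l^2$, with points $(x,(s_{k,i}),(t_k))$. Let $f_2$ be the indicator function of $X\times\{0\}\times\{0\}$, and let
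$$f_1(x,s,t)=\sum_{k,i}\frac{K_k}2\Big[\Big(\langle a_{k,i},x\rangle-\frac{s_{k,i}}{\sqrt{\mu_{k,i}}}\Big)^+\Big]^2+\sum_k\Big|x(0)-\frac{t_k}{\sqrt{\lambda_k}}\Big|+\theta(x)+\frac12\big(x(1)^-\big)^2 .$$
Both functions are closed, convex and nonnegative, and both vanish at $0$. We take $z_0=(e_1,0,0)$.

**Claim 5.2.** *The sequence $(z_n)$ does not converge weakly.*

*Proof of Claim 5.2.* In the proximal step for $f_1$, minimize first over each $s_{k,i}$ and $t_k$. The minimizers satisfy $|s_{k,i}|\le\sqrt{\mu_{k,i}}\|x\|$ and $|t_k|\le\sqrt{\lambda_k}\|x\|$, so they lie in $l^2$. We find $z_n=(x_n,0,0)$ with $x_n=(I+\partial H_n)^{-1}x_{n-1}$, where
$$H_n(x)=\sum_{k,i}\frac{\mu^{(n)}_{k,i}}2\big(\langle a_{k,i},x\rangle^+\big)^2+\sum_kh_{k,n}(x(0))+\gamma_n\theta(x)+\frac{\gamma_n}2\big(x(1)^-\big)^2,$$
$$\mu_{k,i}^{(n)}=\Big(\frac1{\mu_{k,i}}+\frac1{\gamma_nK_k}\Big)^{-1},\qquad h_{k,n}(r)=\min_{r'}\Big\{\gamma_n|r-r'|+\frac{\lambda_k}2r'^2\Big\}.$$
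We have $\mu^{(n)}_{k,i}\le\min(\mu_{k,i},\gamma_nK_k)$, and $\mu_{k,i}^{(n)}\ge\mu_{k,i}/2$ during stage $k$. The function $h_{k,n}$ is differentiable, with $|h_{k,n}'(r)|\le\min(\gamma_n,\lambda_k|r|)$.

Define a model sequence $(\bar x_n)$, starting from $e_1$ and constant outside the stages. It enters the window $I_{k,i}$ at a point $\rho\,v_{k,i-1}$. Within the window, in accordance with (12), set
$$\bar x_n=\rho\,(\cos\vartheta_k\,v_{k,i}+r_n\sin\vartheta_k\,a_{k,i}).$$
Here $r_n$ starts from $1$ and obeys $r_n=r_{n-1}/(1+\mu_{k,i}^{(n)})$, except that $r_n=0$ at the last index of the window. Then $\|\bar x_n\|\le1$, and $\rho\ge3/4$ throughout by (14).

We build $g_n\in\partial H_n(\bar x_n)$ by adding subgradients of the separate terms. The total defect $\sum_n\|\bar x_{n-1}-\bar x_n-g_n\|$ is bounded by the following contributions.

1. *The term $(k,i)$ inside its window.* Its gradient equals $\bar x_{n-1}-\bar x_n$, except at the last index. There the difference is at most $(1+(|I_{k,i}|-1)\mu_{k,i}/2)^{-1}\le4/\Lambda_k$.

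2. *The term $(k,i)$ before its window.* Its gradients have total norm at most $\mu_{k,i}n_k\Lambda_k^{2i-2}=1/\Lambda_k$.

3. *The term $(k,i)$ after its window.* By (13), its gradient vanishes during the rest of stage $k$ and between later stages. During a stage $l>k$ it has norm at most $\gamma_nK_k$.

4. *The term $h_{k,n}$.* Its derivative vanishes outside the stages. The stages $l<k$ contribute at most $\lambda_kn_k=\delta_k$ in total. During a stage $l\ge k$, the derivative is at most $\gamma_n$ in absolute value.

5. *The last two terms.* At most one coordinate $\bar x_n(k)$ with $k\ge1$ is nonzero. It lies in $(0,1]$, and then $n\le n_k'$. We have $\theta(x)\ge\beta_kx(k)^2/(2-|x(k)|)$ on $\operatorname{dom}\theta$, with equality at $\bar x_n$. So $\theta$ has a subgradient there of norm at most $3\beta_k$, and the total contribution for this $k$ is at most $3\beta_k\sigma_{n_k'}\le\delta_k$. If all these coordinates vanish, we use the subgradient $0$. The last term has zero gradient.

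Items 1 and 2 contribute at most $\sum_k10q_k/\Lambda_k=\sum_k\delta_k$. By (15), item 3 and the second part of item 4 contribute at most $\sum_l\delta_l$ together. The total defect is thus at most $4\sum\delta_k=1/4$.

Since $\bar x_n=(I+\partial H_n)^{-1}(\bar x_n+g_n)$ and resolvents are nonexpansive, $\|x_n-\bar x_n\|\le1/4$ for all $n$. Consequently $x_n(0)\ge1/2$ at the end of each window $I_{k,q_k}$, whereas $x_n(0)\le1/4$ at the end of each stage. □

**Claim 5.3.** *The operator $\partial f_1+\partial f_2$ is maximal and strongly monotone.*

*Proof of Claim 5.3.* Let $F(x)=f_1(x,0,0)$. It is infinite unless $x(0)=0$, in which case
$$F(x)=\theta(x)+\sum_{k\ge1}\varphi_k(x(k)),\qquad\varphi_k(r)=\tfrac12c_k(r^+)^2+\tfrac12c_k'(r^-)^2 .$$
Here $c_k=K_k\sum_{i\le q_k}\sin^2(i\vartheta_k)$, $c'_{k+1}=K_k\sum_{i\le q_k}\cos^2(i\vartheta_k)$ and $c_1'=1$. All these numbers are at least $1$. So $f_1+f_2$ is strongly convex, and $\partial f_1+\partial f_2\subset\partial(f_1+f_2)$ is strongly monotone.

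We have $\partial f_2(w,0,0)=\{0\}\times l^2\times l^2$. By Minty's theorem, it suffices to find, for each $h\in X$, a point $w$ and a subgradient of $f_1$ at $(w,0,0)$ whose $X$-component is $h-w$.

Let $w$ minimize $F+\frac12\|\cdot-h\|^2$. Then $w(0)=0$. Put $b=2-\|w\|_*>0$ and $\kappa=P(w)/b^2$. Optimality in the coordinate $k\ge1$ gives
$$h(k)-w(k)=\varphi_k'(w(k))+p(k),\qquad p(k):=\frac{2\beta_kw(k)}b+\kappa\varsigma_k,\tag{16}$$
where $\varsigma_k$ is a subgradient of the absolute value at $w(k)$.

If $w(k)\ne0$, then $\kappa>0$ and (16) forces $|h(k)|\ge\kappa$. Hence $w$ has finite support. By (16), $p(k)=h(k)$ for large $k$, so $p=\sum_{k\ge1}p(k)e_k$ belongs to $X$. The convexity of $(x,b)\mapsto P(x)/b$ gives, for $x\in\operatorname{dom}\theta$,
$$\theta(x)-\theta(w)\ge\sum_{k\ge1}\frac{2\beta_kw(k)}b\big(x(k)-w(k)\big)+\kappa(\|x\|_*-\|w\|_*)\ge\langle p,x-w\rangle .$$
Thus $p\in\partial\theta(w)$.

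The squared terms of $f_1$ are convex and differentiable on $\mathcal H$. Only finitely many of them have a nonzero gradient at $(w,0,0)$, because $w$ has finite support and $w(0)=0$. The sum of these gradients has $X$-component $r_0e_0+\sum_k\varphi_k'(w(k))e_k$, for some real $r_0$.

Finally, let $r=h(0)-r_0$ and take an integer $J>|r|$. Then
$$\sum_k\Big|x(0)-\frac{t_k}{\sqrt{\lambda_k}}\Big|\ge\frac rJ\sum_{k\le J}\Big(x(0)-\frac{t_k}{\sqrt{\lambda_k}}\Big),$$
with equality at $(w,0,0)$. So the second sum in $f_1$ has a subgradient there with $X$-component $re_0$. Adding the three subgradients and using (16) gives the required one. □

The two claims prove part (ii). □

## 6. Application to obstacle problems for PDE's

### 6.1. Domain decomposition

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, divided by an interface $\Gamma$ into two Lipschitz subdomains $\Omega_1,\Omega_2$. Let $W(x,r,p)$ and $a(x,p)$ be measurable in $x$, with $W$ convex in $(r,p)$ and $a(x,0)=0$. Assume that, for some $\kappa\ge1$ and $b\in L^1(\Omega)$,
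$$\kappa^{-1}(r^2+|p|^2)-b(x)\le W(x,r,p)\le\kappa(r^2+|p|^2)+b(x),$$
$$|a(x,p)-a(x,p')|^2\le\kappa\,\big(a(x,p)-a(x,p')\big)\cdot(p-p').$$
We seek $w\ge0$ in $H^1(\Omega)$ such that, for all $v\ge0$ in $H^1(\Omega)$,
$$\int_\Omega a(x,\nabla w)\cdot\nabla(v-w)+\int_\Omega W(x,v,\nabla v)-\int_\Omega W(x,w,\nabla w)\ge0.\tag{17}$$
The field $a$ need not be a gradient, and the solution need not be unique or regular.

As in [4, Section 6], take $\mathcal X=H^1(\Omega_1)$ and $\mathcal Y=H^1(\Omega_2)$, and let $A,B$ be the traces on $\Gamma$. Then $\mathcal V$ is identified with $H^1(\Omega)$. Let $\Phi$ be the sum of the integrals of $W$ over the two subdomains and of the indicator function of the nonnegative pairs. Let $\mathbf C$ be the operator defined by $a$ on each subd domain; it is cocoercive. We run $(\mathcal A)$ with $\mathbf M=\partial\Phi+\mathbf C$.

**Theorem 6.1.** *The iterates converge weakly in $H^1(\Omega_1)\times H^1(\Omega_2)$ to a solution of (17) in each of the following cases.*

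(i) *$\mathcal Z=H^{1/2}(\Gamma)$ and $(\gamma_n)\in l^2\setminus l^1$.*

(ii) *$\mathcal Z=L^2(\Gamma)$, $a=0$, $\gamma_n\to0$, $(\gamma_n)\notin l^1$ and $(\omega(\gamma_n))\in l^1$. Such steps exist for every $W$ as above.*

*Proof.* Given $(u,v)\in\mathcal X\times\mathcal Y$, take extensions $\tilde u,\tilde v\in H^1(\Omega)$ and put $w=|\tilde u|+|\tilde v|$. Then
$$(u,v)=(u+w,v+w)-(w,w)\in\operatorname{dom}\Phi-\mathcal V .$$
So $(QC)$ holds, and Proposition 2.3 gives $(BD)$. The maximal monotone operator $T$ is coercive by the lower bound on $W$. It therefore has zeros, and they solve (17).

In case (i) the traces are onto, and Corollary 3.6 applies. Case (ii) follows from Theorem 4.1 and Corollary 4.4. □

### 6.2. The parabolic problem

Let $p\ge2$ and $h\in\mathcal H=L^2(\Omega)$. Let $\varphi(u)=\frac1p\int_\Omega|\nabla u|^p$ on $W_0^{1,p}(\Omega)$, and $\varphi=+\infty$ elsewhere. Take $M_1=\partial\varphi-h$, and let $M_2$ be the normal cone to $\{u\ge0\}$. One iteration of $(\mathcal A_0)$ is then an unconstrained implicit step for the $p$-Laplacian, followed by taking the positive part.

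For $\xi\in\partial\varphi(u)$ we have
$$\lambda\langle\xi,(M_2)_\lambda u\rangle=\langle\xi,u-u^+\rangle\ge\varphi(u)-\varphi(u^+)\ge0 .$$
Proposition 2.3 gives $(BD)$, and $T$ has a zero by coercivity.

Let $u(t)=S(t)z_0$ be the solution of the parabolic obstacle problem, with $z_0\in\operatorname{dom}T$. Theorem 3.3 yields
$$\|z_n-u(\sigma_n)\|_{L^2(\Omega)}\le C\Big(\sum_{j\le n}\gamma_j^2\Big)^{1/2},$$
with a constant independent of the steps and of the time horizon.
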